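# A Short Proof of the A-priori Bounds for Sampled Zero-Sum Games with Convex Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short, self-contained proof of the a-priori security bounds of Bopardikar, Borri, Hespanha, Prandini and Di Benedetto. These bounds concern zero-sum games in which the players solve independently sampled subgames, and a player samples her opponent's actions from the distribution that the opponent uses. The main step counts the subsets of sampled columns that lead to the same solution and applies Markov's inequality. It replaces the tail bound of scenario optimization, needs no non-degeneracy condition, and slightly lowers the original sample sizes. We assume that a player with several security policies chooses one by a fixed convex rule, such as minimum norm. Some restriction of this kind is necessary: we construct a three-row game in which the bounds fail for another selection rule.

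## I. INTRODUCTION

When a matrix game is too large to solve, a player can draw some rows and columns at random, solve the resulting subgame, and use that solution in the full game. The danger is that her opponent draws actions that she has not seen, and obtains a better outcome than she predicted.

Bopardikar et al. [1] call this procedure the sampled saddle-point (SSP) algorithm. Their main result, Theorem III.1 of [1], gives sample sizes that make such an outcome unlikely, whatever the size of the game. It contains two guarantees. The first is an average over the draws of both players. The second holds, with high probability, for the particular policy that a player has computed. Our purpose is to prove both from first principles.

### Related Work

The proof in [1] groups the sampled columns into blocks and invokes two results on random convex programs. These bound the mean and the tail of the *risk*, which is the probability that the solution violates a fresh constraint. The mean has a short leave-one-out proof [2], [3], which we reuse. The difficulty lies in the tail.

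The classical route first bounds the tail by a binomial sum and then estimates that sum [4], [5], [6]. In [4], the binomial bound is obtained by solving a moment problem for fully supported programs and then passing to general programs by perturbation. Recent derivations of binomial bounds by Calafiore use the Hausdorff moment theorem with auxiliary random marks [7], or a finite-population inequality followed by a limit [8].

More elementary arguments compare different sample sizes. Berger [9] reduces to the case of a unique compression set and obtains a ratio of binomial coefficients that remains to be optimized. Paccagnan and Tirlea [10] analyze a triangular array of probabilities for non-atomic distributions and treat atoms separately. Such reductions matter for matrix games, where the distribution is discrete and columns may repeat.

The argument closest to ours is that of Bousquet, Hanneke, Moran and Zhivotovskiy [11]. For a solution determined by $m$ of $n$ samples, they split the sample into $2m$ blocks and take a union bound over all unions of $m$ blocks. This gives risk at most $\eta$, with probability at least $1-\beta$, once
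$$n\ge 2m+\frac2\eta\Big(\ln\frac1\beta+m\ln4\Big).$$
Since $\ln 4>1$, this does not yield the constants of [1].

Comparing a sample with its random subsamples is an idea of Clarkson and Shor [12]; see also the halving argument in [13]. The subsets that we count are the "successful" subsets of [8] that have large risk.

### Contributions

First, we prove the theorem of [1], with its constants, under convex tie-breaking. We keep the hold-out estimate of [11] but sum it over *all* subsets of the sample. A solution with large risk is reproduced by at least $2^{n-m}$ subsets, so Markov's inequality finishes the proof. There are no blocks, perturbations, moment problems or binomial tail estimates, and no parameter has to be optimized. The only geometric tool is Helly's theorem, whose proof we include.

Second, we correct the scope of the theorem. Remark II.2 of [1] asserts that the bounds hold for every choice among multiple security policies. The scenario results behind its proof, however, assume a unique solution or a suitable tie-breaking rule. We show that the unrestricted assertion is false.

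### Organization

Section II recalls the algorithm and states the assumptions. Section III states and proves the bounds. Section IV gives the counterexample, and Section V concludes.

## II. SAMPLED SADDLE-POINT ALGORITHM

Let $A$ be a real $M\times N$ matrix. Player $P_1$ chooses rows and minimizes, while $P_2$ chooses columns and maximizes. We write $\mathcal S_m$ for the probability simplex in $\mathbb R^m$, $[n]$ for $\{1,\dots,n\}$, and a prime for transposition. The SSP algorithm of [1] has three steps.

1) Each $P_k$ draws $m_k\ge1$ rows and $n_k\ge1$ columns. The draws are recorded in matrices $\Gamma_k\in\mathbb R^{M\times m_k}$ and $\Pi_k\in\mathbb R^{N\times n_k}$ whose columns are standard basis vectors. Her subgame is $A_k=\Gamma_k'A\Pi_k$.

2) The players compute the values
$$\bar V(A_1)=\min_{y\in\mathcal S_{m_1}}\max_{z\in\mathcal S_{n_1}}y'A_1z,\qquad \underline V(A_2)=\max_{z\in\mathcal S_{n_2}}\min_{y\in\mathcal S_{m_2}}y'A_2z,$$
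together with *security policies* $y_1^*$ and $z_2^*$ that attain the outer optima.

3) They play $y^*=\Gamma_1y_1^*$ and $z^*=\Pi_2z_2^*$, with outcome $y^{*\prime}Az^*$.

The *algorithm* is $0$-secure for $P_1$ with confidence $1-\delta$ if
$$\mathrm P_{\Gamma_1,\Pi_1,\Gamma_2,\Pi_2}\big(y^{*\prime}Az^*\le\bar V(A_1)\big)\ge1-\delta.\tag{1}$$
The *policy* $y^*$ with value $\bar V(A_1)$ is $0$-secure for $P_1$ with confidence $1-\delta$ if
$$\mathrm P_{\Gamma_2,\Pi_2}\big(y^{*\prime}Az^*\le\bar V(A_1)\mid y^*,\bar V(A_1)\big)\ge1-\delta.\tag{2}$$
For $P_2$, the event is $y^{*\prime}Az^*\ge\underline V(A_2)$, and in (2) one conditions on $z^*,\underline V(A_2)$ and draws $\Gamma_1,\Pi_1$.

**Assumption II.1 (Independence)** The matrices $\Gamma_1,\Pi_1,\Gamma_2,\Pi_2$ are independent, and each has i.i.d. columns. ■

Step 2 leaves a choice when the security policy is not unique. We say that a player uses *convex tie-breaking* if she fixes in advance a one-to-one map $t=(t_1,\dots,t_\ell)$ on her simplex, with continuous convex coordinates, and selects the security policy whose image under $t$ is lexicographically smallest.

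**Remark II.1 (Non-unique security policies)** The map $t(y)=y$ gives the lexicographic rule, and $t(y)=(\|y\|^2,y)$ gives the minimum-norm rule. Any list of continuous convex functions can be made one-to-one by appending the coordinates of $y$. If the security policy is almost surely unique, all rules agree and convex tie-breaking is no restriction. ■

## III. A-PRIORI PROBABILISTIC GUARANTEES

The following is Theorem III.1 of [1], with the tie-breaking condition added.

**Theorem III.1 (A-priori bounds)** *Let Assumption II.1 hold and let $\delta,\beta\in(0,1)$.*

*1) Suppose that the columns of $\Pi_1$ and $\Pi_2$ have the same distribution, that $P_1$ uses convex tie-breaking, and that $\bar n_2\ge n_2$. If*
$$n_1\ge\Big\lceil\frac{m_1+1}{\delta}-1\Big\rceil\bar n_2,\tag{3}$$
*then the SSP algorithm is $0$-secure for $P_1$ with confidence $1-\delta$. If*
$$n_1\ge\Big\lceil\frac2\delta\Big(\ln\frac1\beta+m_1+1\Big)\Big\rceil\bar n_2,\tag{4}$$
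*then for every fixed $\Gamma_1$, with probability greater than $1-\beta$ over $\Pi_1$, the policy $y^*$ with value $\bar V(A_1)$ is $0$-secure for $P_1$ with confidence $1-\delta$.*

*2) Suppose that the columns of $\Gamma_1$ and $\Gamma_2$ have the same distribution, that $P_2$ uses convex tie-breaking, and that $\bar m_1\ge m_1$. If*
$$m_2\ge\Big\lceil\frac{n_2+1}{\delta}-1\Big\rceil\bar m_1,$$
*then the SSP algorithm is $0$-secure for $P_2$ with confidence $1-\delta$. If*
$$m_2\ge\Big\lceil\frac2\delta\Big(\ln\frac1\beta+n_2+1\Big)\Big\rceil\bar m_1,$$
*then for every fixed $\Pi_2$, with probability greater than $1-\beta$ over $\Gamma_2$, the policy $z^*$ with value $\underline V(A_2)$ is $0$-secure for $P_2$ with confidence $1-\delta$.*

Thus a player protects herself by sampling more of her opponent's actions than the opponent does, by a factor that does not depend on $A$. The opponent may break ties in any way.

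**Remark III.1 (Smaller samples)** The proof uses (3) and (4) only through their respective consequences
$$n_1\ge\frac{m_1n_2}{\delta}\qquad\text{and}\qquad n_1\ge\frac{2n_2}{\delta}\Big(\ln\frac1\beta+m_1\ln2\Big).\tag{5}$$
These weaker conditions therefore suffice. ■

**Remark III.2 (Non-matrix games)** Once $P_1$'s rows are fixed, the proof sees the sampled columns only as i.i.d. vectors in $\mathbb R^{m_1}$. It applies unchanged to measurable real-valued costs on infinite action spaces. ■

*Proof of Theorem III.1.* Statement 2 is statement 1 for the game $-A'$, so we prove statement 1. Fix $\Gamma_1$, and write $m=m_1$ and $n=n_1$. The columns $a_1,\dots,a_n$ of $A_1$ are then i.i.d. copies of a random vector $a\in\mathbb R^m$.

Let $\Theta=\mathbb R\times\mathcal S_m$. We say that $\theta=(v,y)\in\Theta$ *covers* $a$ if $y'a\le v$, and we define its risk as
$$r(\theta)=\mathrm P(\theta\text{ does not cover }a).$$
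Order $\Theta$ by comparing the vectors $(v,t(y))$ lexicographically. For a nonempty index set $I$, let $\theta_I$ be the least element that covers $a_j$ for all $j\in I$. It is found by minimizing $\max_{j\in I}y'a_j$ and then $t_1,\dots,t_\ell$ in turn, each over a nonempty compact set. In particular, $\theta_{[n]}=(\bar V(A_1),y_1^*)$.

*Step 1: At most $m$ columns determine the solution.* As in [2], we use Helly's theorem:¹ if finitely many convex sets in an $m$-dimensional affine space have no common point, then some subfamily of at most $m+1$ sets has no common point. We claim that, for any $n$ and any $a_1,\dots,a_n$, there is a nonempty $B\subseteq[n]$ such that
$$|B|\le m\qquad\text{and}\qquad\theta_I=\theta_{[n]}\ \text{ whenever }B\subseteq I\subseteq[n].\tag{6}$$

Consider the sets
$$L=\{\theta\in\Theta:\theta<\theta_{[n]}\},\qquad C_j=\{\theta\in\Theta:\theta\text{ covers }a_j\},\quad j\in[n].$$
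Each $C_j$ is convex. So is $L$, because the coordinates of $(v,t(y))$ are convex functions, and being lexicographically below a given vector is preserved under averaging and under lowering coordinates. These sets lie in an $m$-dimensional affine space, and they have no common point by the definition of $\theta_{[n]}$.

Take a subfamily of at most $m+1$ sets with no common point. It includes $L$, since $\theta_{[n]}$ lies in every $C_j$. It includes some $C_j$, since $L\ne\emptyset$. Let $B$ index the sets $C_j$ in the subfamily. If $B\subseteq I\subseteq[n]$, then $\theta_I\in\bigcap_{j\in B}C_j$, so $\theta_I\notin L$. Also $\theta_I\le\theta_{[n]}$, since $\theta_{[n]}$ covers all the columns. This proves (6).

*Step 2: The mean of the risk.* Following [2], [3], draw one more independent column $a_{n+1}$. For each $j\in[n+1]$, consider the event that $\theta_{[n+1]\setminus\{j\}}$ does not cover $a_j$. Each of these events has probability $\mathrm E\,r(\theta_{[n]})$. By (6) for the $n+1$ columns, only the events with $j\in B$ can occur, so at most $m$ occur together. Hence
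$$\mathrm E\,r(\theta_{[n]})\le\frac m{n+1}.\tag{7}$$

*Step 3: The tail of the risk.* Let $0<\eta<1$. Call a nonempty set $I\subseteq[n]$ *misleading* if $r(\theta_I)>\eta$ and yet $\theta_I$ covers $a_j$ for all $j\in[n]\setminus I$. For a fixed $I$, those columns are independent of $\theta_I$, so $I$ is misleading with probability at most $(1-\eta)^{n-|I|}$. The expected number of misleading sets is therefore at most
$$\sum_{I\subseteq[n]}(1-\eta)^{n-|I|}=(2-\eta)^n.$$
If $r(\theta_{[n]})>\eta$, then by (6) every $I$ containing $B$ is misleading, and there are at least $2^{n-m}$ such sets. Markov's inequality gives
$$\mathrm P\big(r(\theta_{[n]})>\eta\big)\le\frac{(2-\eta)^n}{2^{n-m}}<2^me^{-\eta n/2}.\tag{8}$$

*Step 4: Back to the game.* The columns $b_1,\dots,b_{n_2}$ of $\Gamma_1'A\Pi_2$ are distributed as $a$ and are independent of $\Pi_1$. The outcome $y^{*\prime}Az^*$ is a convex combination of the numbers $y_1^{*\prime}b_j$. It can exceed $\bar V(A_1)$ only if $\theta_{[n]}$ fails to cover some $b_j$. Thus
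$$\mathrm P_{\Gamma_2,\Pi_2}\big(y^{*\prime}Az^*>\bar V(A_1)\mid\Gamma_1,\Pi_1\big)\le n_2\,r(\theta_{[n]}).\tag{9}$$
Since $z^*$ is independent of $(\Gamma_1,\Pi_1)$, the left side is one minus the probability in (2).

If (3) holds, then by (5) and (7) the right side of (9) has mean at most $n_2m/(n+1)<\delta$. Averaging over $\Gamma_1$ gives (1).

If (4) holds, take $\eta=\delta/n_2$. By (5) and (8), the right side of (9) exceeds $\delta$ with probability less than $2^me^{-\eta n/2}\le\beta$. So (2) holds with probability greater than $1-\beta$. ■

¹ Radon's proof is as follows. Let $K_1,\dots,K_s$ be a minimal subfamily with no common point, and suppose that $s\ge m+2$. Choose $x_i\in\bigcap_{j\ne i}K_j$. These points satisfy a nontrivial affine dependence. Separating its positive and negative coefficients gives a point $x$ in the convex hulls of two disjoint groups of the $x_i$. For each $i$, one group omits $x_i$ and so lies in $K_i$. Hence $x$ lies in every $K_i$, a contradiction.

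## IV. A MATRIX GAME WITH NON-UNIQUE SECURITY POLICIES

We now show that the tie-breaking condition cannot simply be deleted. The example uses the coupon-collector effect familiar from lower bounds for arbitrary consistent learners [11], [14].

**Proposition IV.1 (Arbitrary tie-breaking)** *There are a matrix game with uniform sampling, levels $\delta,\beta$, and a deterministic rule for selecting a security policy of $A_1$, for which both conclusions of statement 1 of Theorem III.1 fail, with equality in (3) and (4), respectively.*

*Proof.* Let $A$ have three rows and $2k$ columns. Of these columns, $k$ are zero and the others are
$$c_s=(1-s^2,\ 2s,\ -1)',\qquad s\in[k].$$
For $u\in[k]$, let $y_u=(1,u,u^2)'/(1+u+u^2)\in\mathcal S_3$. Then
$$y_u'c_s=\frac{1-(u-s)^2}{1+u+u^2},$$
which is positive exactly when $s=u$. Let $P_1$ select the first $y_u$ that is a security policy of $A_1$, and use the lexicographic rule if there is none. Take
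$$m_1=3,\qquad n_2=\bar n_2=1,\qquad\delta=\frac1{60k},\qquad\beta=\frac1{30}.$$
With equality in either (3) or (4), the ratio $n_1/k$ tends to a positive constant as $k\to\infty$.

Let $X$ be the number of columns $c_s$ that $P_1$ does not draw. Then
$$\mathrm EX=k\Big(1-\frac1{2k}\Big)^{n_1}\to\infty.$$
The events of missing two given columns are negatively correlated, because $1-\frac1k\le(1-\frac1{2k})^2$. Hence $\operatorname{Var}X\le\mathrm EX$, and Chebyshev's inequality gives $\mathrm P(X=0)\to0$.

Let $G$ be the event that $\Gamma_1$ is the identity, that $P_1$ draws a zero column, and that $X>0$. Then $\mathrm P(G)\to1/27$, so we may fix $k$ with $\mathrm P(G)>1/30$.

On $G$, the zero column forces $\bar V(A_1)\ge0$, and $y_u$ guarantees $0$ exactly when $c_u$ was not drawn. Hence $\bar V(A_1)=0$, and $P_1$ selects such a $y_u$. Player $P_2$ plays her single sampled column, which is $c_u$ with probability $1/(2k)>\delta$. So (2) fails on $G$, and $\mathrm P(G)>\beta$. Moreover, the outcome exceeds $\bar V(A_1)$ with overall probability at least $\mathrm P(G)/(2k)>\delta$, so (1) fails too. ■

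## V. CONCLUSIONS AND FUTURE DIRECTIONS

Under convex tie-breaking, at most $m_1$ sampled columns determine $P_1$'s policy and value. Both guarantees of [1] follow by counting the subsamples that contain these columns. The count does not recover the sharp binomial tail of [4], which the theorem does not need.

The counterexample uses a very large game and a deliberately poor selection rule. We leave open which other rules retain the bounds, for instance the analytic-center rule associated with interior-point solvers.
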